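# The Cost of Certifying the Stability of Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregation graph neural network (Agg-GNN) diffuses a signal $a$ times over a graph with $N$ nodes and processes the result with a Euclidean CNN at each node. Parada-Mayorga, Wang, Gama and Ribeiro bound its sensitivity to graph perturbations by constants proportional to $N\sqrt{a+1}$. We determine how close any efficiently computable bound can come to the true constant of a given network. For additive perturbations the answer is a factor $\Theta(\sqrt{a/\log a})$, unless P = NP. For every large fixed $a$, beating this order is NP-hard, even when the shift operator is row-stochastic. A polynomial-time algorithm attains it on all graphs, with no loss in $N$. The lower bound also holds for multiplicative perturbations.

## I. Introduction

Stability to deformations is a standard explanation for the success of convolutional architectures on graphs [3]. For the Agg-GNNs of [2], Parada-Mayorga, Wang, Gama and Ribeiro [1] give the stability constants $N\sqrt{a+1}\,L_0$ and $N\sqrt{a+1}\,L_1$. Here $L_0$ and $L_1$ bound the Lipschitz and integral Lipschitz constants of all cyclic shifts of the first-layer filters.

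These constants do not see the edges of the graph. The same filter can nearly attain them on one graph and stay a factor $N$ below them on another (Section IV). A substantial general improvement must therefore depend on the graph, and to be usable it must be efficiently computable. We ask how accurate such a bound can be. Our contributions are:

**(C1)** For every large fixed $a$, it is NP-hard to approximate either optimal stability constant within $c\sqrt{a/\log a}$.

**(C2)** For every fixed $a\ge2$, the additive constant can be approximated within $C\sqrt{a/\log a}$ in polynomial time.

**(C3)** On normalized undirected graphs with $a$ odd, the additive constant can be approximated within $O(\log a)$.

Two implications follow.

**(I1)** The two factors in the bound of [1] have different status. The loss in $N$ can be removed completely. A loss of almost $\sqrt a$ remains in every tractable bound, however it is derived.

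**(I2)** Certification is much harder on directed graphs than on normalized undirected ones. Directed graphs occur, for example, in the wireless application of [1].

Section II fixes notation. Section III states and proves the results. Section IV gives the example mentioned above, and Section V discusses the scope of the results.

## II. Aggregation GNNs

### A. Aggregation and CNN stages

The shift operator $S\in\mathbb R^{N\times N}$ is the nonnegative weight matrix of a graph. The graph may be directed and may have loops, and $S_{fg}$ is the weight of the edge $g\to f$. The aggregation stage maps a signal $x$ to $[x,Sx,\dots,S^ax]$. The first CNN layer applies a real circulant matrix $H_i$ of size $a+1$ to row $i$. The composition is the linear map

$$\Phi(S)=\sum_{k=0}^a C_kS^k,\qquad C_k=\operatorname{blockdiag}(H_1e_k,\dots,H_Ne_k).$$

Its Fréchet derivative at $S$ is

$$\Psi(T)=\sum_{s=0}^{a-1}A_sTS^s,\qquad A_s=\sum_{k=s+1}^{a}C_kS^{k-1-s}.\tag{1}$$

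As in [1], a bound for $\Phi$ gives one for the whole network after multiplication by the Lipschitz constants of the later layers.

### B. Notation and conventions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and call a matrix of norm at most one a contraction. A *state* is a positive semidefinite matrix of trace at most one. Expectations over finite sets are uniform. The letters $c,C$ denote positive absolute constants whose values may change.

## III. Certifying the Stability of Aggregation GNNs

### A. Perturbations

In [1] the graph is replaced by another graph, with shift operator $S+T_0+T_1S$. The matrix $S+\varepsilon T$ has nonnegative weights for small $\varepsilon>0$ exactly when $T$ lies in the cone

$$\mathcal K=\{T:\ T_{fg}\ge0\text{ whenever }S_{fg}=0\}.$$

**Definition 1 (Optimal constants).**

$$\kappa_0=\max_{\|T_0\|\le1,\ T_0\in\mathcal K}\|\Psi(T_0)\|,\qquad \kappa_1=\max_{\|T_1\|\le1,\ T_1S\in\mathcal K}\|\Psi(T_1S)\|.$$

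Thus $\kappa_0$ is the least number for which $\|\Phi(S+T_0)-\Phi(S)\|\le\kappa_0\|T_0\|+O(\|T_0\|^2)$ over all perturbed graphs. The constant $\kappa_1$ plays the same role for multiplicative perturbations.

### B. The notion of a certificate

**Definition 2 (Certificate).** A certificate of ratio $\rho$ for $\kappa_j$ is a deterministic algorithm that, given rational $S,H_1,\dots,H_N$, returns a number in $[\kappa_j,\rho\kappa_j]$.

### C. Certification theorems

The first result limits every efficiently computable stability bound.

**Theorem 1.** *There are absolute constants $c,a_0$ such that, for every fixed $a\ge a_0$ and $j\in\{0,1\}$, no polynomial-time certificate for $\kappa_j$ has ratio $c\sqrt{a/\log a}$ unless P = NP. This holds even if $S$ is row-stochastic and all nonzero $H_i$ are equal.*

*Proof.* See Section III-F1.

In the other direction, one semidefinite program removes the loss in $N$.

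**Theorem 2.** *Both $\kappa_0$ and $\kappa_1$ have certificates of ratio $2\sqrt a$ that run in polynomial time, even when $a$ is part of the input. If $S$ is symmetric, $\|S\|\le1$ and $a$ is odd, the certificate for $\kappa_0$ has ratio $C\log(a+1)$.*

*Proof.* See Section III-F2 and Appendix B.

That program ignores the cone $\mathcal K$. Using the cone closes the gap to Theorem 1.

**Theorem 3.** *For every fixed $a\ge2$, $\kappa_0$ has a polynomial-time certificate of ratio $C\sqrt{a/\log a}$.*

*Proof.* See Section III-F3.

**Corollary 1.** *If P ≠ NP, the best polynomial-time ratio for $\kappa_0$ is $\Theta(\sqrt{a/\log a})$.*

### D. Sketch of the proofs

The proofs rest on three observations.

**(O1)** A new edge $g\to f$ correlates the sequence aggregated at $g$ with the response sequence of $f$. Its weight is nonnegative, so the worst perturbation has to match sequences with similar responses.

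**(O2)** This matching can encode a system of equations. Sequences of length $\ell\approx a/6$ give correlation of order $\sqrt\ell$ for a correct match and $\sqrt{\log\ell}$ for an accidental one.

**(O3)** Accidental matches cannot be avoided. Under a Gaussian input, the high-rank part of the sequences gains a factor $\sqrt{\log a}$ by thresholding. The low-rank part can be rounded directly.

### E. Comparison with earlier results

The bounds in [1], [3]–[6] are explicit upper estimates. We know of no earlier result that determines how accurately the stability constant of a given Agg-GNN can be certified.

The map (1) is an elementary operator of length $a$. Its completely bounded norm is computable by semidefinite programming [7], and Timoney [8] showed that it exceeds the ordinary norm by at most $\sqrt a$. The first assertion of Theorem 2 adapts this known bound to $\mathcal K$, and Theorem 3 improves its order.

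Constant-factor NP-hardness is known for related norms when no length parameter is fixed [9]–[11]. Approximability is linked to type and cotype in [12], with hardness under the small-set expansion hypothesis. Theorem 1 fixes the length and obtains the optimal growth from P ≠ NP.

We use Håstad's theorem [13], and our product step follows an idea of Dinur and Steurer [14]. We also borrow the determinant argument of Kiefer and Wolfowitz [15], subspace enumeration [16], and the low numerical rank of real Vandermonde matrices [17].

### F. Proof of Theorems

#### 1) Proof of Theorem 1

Put $\ell=\lfloor a/6\rfloor-1$, $t=\lceil201\ln\ell\rceil$ and $K=8^t$. These are constants once $a$ is fixed.

Håstad's theorem [13] concerns linear systems over $\mathbb F_2$ with three variables per equation. For each fixed $\xi\in(0,1/4)$, it is NP-hard to distinguish systems in which a fraction $1-\xi$ of the equations can be satisfied (YES) from those in which at most $1/2+\xi$ can be (NO). We take $\xi=1/(4t)$.

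**Step 1: a Euclidean gap.** A *check* $e$ is an equation, in variables $i_1,i_2,i_3$, together with one of its four solutions $(\eta_1,\eta_2,\eta_3)$. Add a dummy variable $i_0$, common to all checks, and set $\eta_0=0$. For a real table $x=(x_{i,\sigma})$ with $\sigma\in\mathbb F_2$, define vectors in $\mathbb R^8$, indexed by $(d,\sigma)$ with $0\le d\le3$:

$$w_e(x)=\tfrac12(x_{i_d,\sigma+\eta_d})_{d,\sigma},\qquad c_\tau=\tfrac12(\mathbf 1[\sigma=\tau_d])_{d,\sigma}.$$

Here $\tau$ ranges over the four vectors in $\mathbb F_2^4$ with $\tau_0=0$ and $\tau_1+\tau_2+\tau_3=0$. Each $c_\tau$ is a unit vector. Give tables the weighted Euclidean norm $\|x\|^2=\mathbb E_e\|w_e(x)\|^2$.

We claim that in the NO case

$$\mathbb E_e\max_\tau\langle c_\tau,w_e(x)\rangle^2\le\tfrac{200}{201}\|x\|^2.\tag{2}$$

We may assume $x\ge0$ and $\|x\|=1$. Let $m_e=\langle c_\tau,w_e\rangle$ for a maximizing $\tau$, and put

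$$\Delta_e=\|w_e-m_ec_\tau\|^2=\|w_e\|^2-m_e^2,\qquad \Delta=\mathbb E_e\Delta_e.$$

The block $d=0$ gives $|m_e-x_{i_0,0}|\le2\sqrt{\Delta_e}$.

Assign to each variable $i$ a value $z_i$ maximizing $x_{i,\sigma}$. If this violates the equation of $e$, then $z_{i_d}\ne\tau_d+\eta_d$ for some $d\ge1$. In that block, the entry of $w_e$ outside the support of $c_\tau$ is at least as large as the other entry. Hence $m_e^2\le8\Delta_e$, and so $x_{i_0,0}^2\le24\Delta_e$.

At least a quarter of the checks are violated, so $x_{i_0,0}^2\le96\Delta$. Therefore

$$1-\Delta=\mathbb E_em_e^2\le2x_{i_0,0}^2+8\Delta\le200\Delta,$$

which proves (2).

Now replace $e,i,\sigma,\tau$ by $t$-tuples, and replace the maps $w_e$ and the vectors $c_\tau$ by tensor products. Thus $w_e(x),c_\tau\in\mathbb R^K$.

The original map $L:x\mapsto(\langle c_\tau,w_e(x)\rangle)_{e,\tau}$ has nonnegative coefficients. Writing $x'=(I\otimes L^{\otimes(t-1)})x$, we therefore have, entrywise,

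$$\max_{\tau'}|(L\otimes I)x'|\le L\max_{\tau'}|x'|,$$

where $\tau'$ denotes the last $t-1$ coordinates of $\tau$. Apply (2) in the first coordinate and induction in the others. In the NO case this gives

$$\mathbb E_e\max_\tau\langle c_\tau,w_e(x)\rangle^2\le(200/201)^t\|x\|^2\le\|x\|^2/\ell.\tag{3}$$

In the YES case, let $x^*$ be the tensor power of the indicator table of a good assignment, with $z_{i_0}=0$. Then $\|x^*\|=1$. Before tensoring, the four checks of a satisfied equation produce the four vectors $c_\tau$. Hence each of the disjoint sets

$$\mathcal E_\tau=\{e:w_e(x^*)=c_\tau\}$$

contains at least a fraction $4^{-t}(1-\xi)^t\ge4^{-t}/2$ of all checks.

**Step 2: compression to length $\ell$.** The following lemma is proved in Appendix A.

**Lemma 1.** *For large $\ell$ there are rational $\ell\times K$ matrices $G_1,\dots,G_K$ such that $\|G_kc_\tau\|\ge\sqrt\ell/2$ for all $k,\tau$, and the unit vectors $u_{k\tau}=G_kc_\tau/\|G_kc_\tau\|$ satisfy, for every $w\in\mathbb R^K$,*

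$$\Big(\mathbb E_k\max_{k',\tau}\langle u_{k'\tau},G_kw\rangle^2\Big)^{1/2}\le2\sqrt\ell\,\max_\tau|\langle c_\tau,w\rangle|+C\sqrt{\log\ell}\,\|w\|.$$

These matrices depend only on $a$. Let $\mathcal F$ be the set of pairs $(k,\tau)$ and $\mathcal G$ the set of pairs $(k,e)$. Rescale the table coordinates to be orthonormal, and call their index set $\mathcal J$. For $g=(k,e)$ put $v_g(x)=G_kw_e(x)$. For $1\le s\le\ell$ define a row vector $U_s$ and a matrix $V_s$ by

$$(U_s)_f=(u_f)_s/\sqrt{|\mathcal F|},\qquad (V_sx)_g=(v_g(x))_s/\sqrt{|\mathcal G|}.$$

For $E\in\mathbb R^{\mathcal F\times\mathcal G}$ set

$$\psi(E)x=\sum_sU_sEV_sx=\frac1{\sqrt{|\mathcal F||\mathcal G|}}\sum_{f,g}E_{fg}\langle u_f,v_g(x)\rangle.$$

Let $\vartheta$ be the maximum of $\|\psi(E)\|$ over entrywise nonnegative contractions $E$.

In the YES case, let row $(k,\tau)$ of $E$ be the normalized indicator of $\{k\}\times\mathcal E_\tau$. These rows are orthonormal, and $|\mathcal E_\tau|\ge|\mathcal G|/(2|\mathcal F|)$. Thus $\psi(E)x^*\ge\sqrt{\ell/8}$.

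In the NO case, $E\ge0$ lets us bound each inner product by $\max_{f'}|\langle u_{f'},v_g(x)\rangle|$. Since $\|E\|\le1$,

$$|\psi(E)x|\le\Big(\mathbb E_g\max_f\langle u_f,v_g(x)\rangle^2\Big)^{1/2}.$$

Lemma 1 and (3) bound the right side. Altogether,

$$\text{YES: }\vartheta\ge\sqrt{\ell/8},\qquad\text{NO: }\vartheta\le C\sqrt{\log\ell}.\tag{4}$$

**Step 3: removing signs.** Choose an $(a+1)$-th root of unity $\omega$ with argument in $(\pi/2,\pi)$. The relation $1-2(\operatorname{Re}\omega)\omega+\omega^2=0$ has positive coefficients. Hence every complex number is a nonnegative combination of any three consecutive powers of $\omega$.

With $U_{\ell+1}=0$, choose nonnegative row vectors $\alpha_r$ and matrices $\beta_q$ such that, for $1\le s\le\ell$,

$$\sum_{r=a-6s-5}^{a-6s-3}\omega^r\alpha_r=U_s-U_{s+1},\qquad\sum_{q=6s}^{6s+2}\omega^q\beta_q=V_s.$$

All other $\alpha_r,\beta_q$ are zero, including $\alpha_0$ and $\beta_0$. The entries can be taken polynomially bounded.

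If $r$ belongs to block $s'$ and $q$ to block $s$, then $r+q\le a-1$ for $s'\ge s$, and $r+q\ge a+1$ otherwise. Telescoping gives

$$\sum_{r+q\le a-1}\omega^{r+q}\alpha_rE\beta_q=\sum_{r+q\le a}\omega^{r+q}\alpha_rE\beta_q=\psi(E).\tag{5}$$

**Step 4: the graph.** Build a template $S_0$ as follows.

- Each $v\in\mathcal J\cup\mathcal F$ starts a path $v=v_0\to v_1\to\dots\to v_a$ with unit weights.
- Each $g\in\mathcal G$ receives an edge from $j_{q-1}$ of weight $\delta\beta_q(g,j)$, for $j\in\mathcal J$ and $q\ge1$.
- An output node $o$ receives an edge from $f_{r-1}$ of weight $\delta\alpha_r(f)$, for $f\in\mathcal F$ and $r\ge1$.

Choose $\delta>0$ inverse polynomial and small enough that the row sums at $o$ and at each $g$ are below one. Complete row $g$ to sum one with an edge from a new node $g'$, which has no other outgoing edge. Complete all remaining rows with edges from one new node $\star$, which has a loop. Then $S_0$ is row-stochastic.

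Let $M$ be a large integer. Replace each node $v$ by $m_v$ copies, where

- $m_v=1$ on $\mathcal J\cup\mathcal F$;
- $m_v=M^2$ on the other path nodes and on $o$;
- $m_v=M^4$ on the nodes $g$, $g'$ and $\star$.

Join each copy of $w$ to each copy of $v$ with weight $S_0(v,w)/m_w$. The resulting matrix $S$ is row-stochastic.

Let $J$ be the isometry sending $e_v$ to the normalized indicator of the copies of $v$. A subscript on $J$ selects columns. For $k\ge1$,

$$S^k=J\big(\sqrt{m_v/m_w}\,S_0^k(v,w)\big)_{v,w}J^{\mathsf T}.$$

Among pairs joined by a path, the square root exceeds $M$ only on $\mathcal G\times\mathcal J$. In row $o$ it exceeds one only on $\mathcal F$. Let $\Pi_o$ be the coordinate projection onto the copies of $o$. For $0\le q,r\le a$ we obtain

$$S^q=\delta M^2J_{\mathcal G}\beta_qJ_{\mathcal J}^{\mathsf T}+O(M),\qquad \Pi_oS^r=\delta MJ_o\alpha_rJ_{\mathcal F}^{\mathsf T}+O(1).\tag{6}$$

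The errors are in spectral norm. The implied factors are polynomial in the input size and independent of $M$.

At each copy of $o$, use the real circulant filter $H$ satisfying

$$\|Hz\|=\delta^{-2}M^{-3}\Big|\sum_k\omega^kz_k\Big|\qquad(z\in\mathbb R^{a+1}),$$

namely a multiple of the projection onto the frequencies $\omega,\bar\omega$. Use the zero filter elsewhere. Let $T$ be a contraction and put $E=J_{\mathcal F}^{\mathsf T}TJ_{\mathcal G}$. By (5) and (6),

$$\|\Psi(T)\|=\|\psi(E)\|+O(1/M),\qquad\|\Psi(TS)\|=\|\psi(E)\|+O(1/M).\tag{7}$$

No edge leads from a copy of $g$ or $g'$ to $f\in\mathcal F$. Hence $T\in\mathcal K$ forces $E\ge0$. So does $TS\in\mathcal K$, because the entry of $TS$ at $f$ and a copy of $g'$ is a positive multiple of $E_{fg}$. Conversely, every nonnegative contraction $E$ comes from $T=J_{\mathcal F}EJ_{\mathcal G}^{\mathsf T}\ge0$, which is admissible in both models.

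Take $M$ polynomially large. Round $\alpha_r,\beta_q$ to polynomially many bits before forming $S_0$, and round the taps of $H$ likewise. The total error in (7) is then at most one, so $|\kappa_j-\vartheta|\le1$ for $j=0,1$. By (4), a certificate of ratio $c\sqrt{a/\log a}$ distinguishes YES from NO. ∎

#### 2) Proof of Theorem 2

Fix $j$, and write $\kappa=\kappa_j$ and $B_s=S^{s+j}$. For nodes $f,g$, define vectors in $\mathbb R^a$ and a matrix $Z$ by

$$u_f(y)=((A_s^{\mathsf T}y)_f)_s,\qquad v_g(x)=((B_sx)_g)_s,\qquad Z(y,x)_{fg}=\langle u_f(y),v_g(x)\rangle.$$

Then $y^{\mathsf T}\sum_sA_sTB_s\,x=\langle T,Z(y,x)\rangle$.

Let $P_f(Y)$ be the linear extension of $yy^{\mathsf T}\mapsto u_f(y)u_f(y)^{\mathsf T}$, and define $Q_g(X)$ from $v_g$ in the same way. A bar denotes the sum over nodes.

Every nonnegative contraction is admissible. Testing with the positive or negative part of $Z$, normalized in Frobenius norm, gives

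$$\|Z(y,x)\|_F^2\le2\kappa^2\|y\|^2\|x\|^2.\tag{8}$$

By bilinearity, $\operatorname{tr}\bar P(Y)\bar Q(X)\le2\kappa^2$ for all states $Y,X$.

For an $a\times a$ matrix $R\succ0$, put

$$\Gamma(R)^2=\max_Y\operatorname{tr}R\bar P(Y)\cdot\max_X\operatorname{tr}R^{-1}\bar Q(X),$$

with maxima over states. Since $Z_{fg}=\langle R^{1/2}u_f,R^{-1/2}v_g\rangle$, Cauchy–Schwarz gives $\kappa\le\Gamma(R)$.

For $\eta>0$, let the state $X_0$ maximize $\log\det(\bar Q(X)+\eta I)$, and take $R=\bar Q(X_0)+\eta I$. First-order optimality gives $\operatorname{tr}R^{-1}\bar Q(X)\le\operatorname{tr}R^{-1}\bar Q(X_0)$ for every state $X$. Hence

$$\Gamma(R)^2\le\Big(2\kappa^2+\eta\sum_s\|A_s\|^2\Big)\operatorname{tr}R^{-1}\bar Q(X_0),\tag{9}$$

and the last trace is at most $a$.

Minimizing $\Gamma(R)^2$ is a semidefinite program. We minimize $\|\sum_{s,s'}R'_{ss'}B_s^{\mathsf T}B_{s'}\|$ subject to

$$\sum_{s,s'}R_{ss'}A_sA_{s'}^{\mathsf T}\preceq I,\qquad\begin{pmatrix}R&I\\I&R'\end{pmatrix}\succeq0.$$

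Testing matrix units decides whether $\kappa=0$, and otherwise gives $\kappa\ge2^{-\mathrm{poly}}$. So $\eta=2^{-\mathrm{poly}}$ suffices in (9), and the eigenvalues of $R,R'$ may be restricted to $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The ellipsoid method then yields ratio $2\sqrt a$ in polynomial time. Appendix B estimates (9) in the undirected case. ∎

#### 3) Proof of Theorem 3

Keep the preceding notation with $j=0$. By Theorem 2 we may assume that $a$ is large and $\kappa>0$. Change coordinates by rational approximations of $R^{1/2}$ and its inverse, chosen to preserve $Z$, and then rescale. We may thus assume

$$\sum_f\|u_f(y)\|^2\le\|y\|^2,\qquad\sum_g\|v_g(x)\|^2\le\|x\|^2,\qquad\kappa\ge1/a.\tag{10}$$

Put $\epsilon=a^{-8}$ and $r=\lfloor a^{1/5}\rfloor$. Define

$$\nu(Z)=\max\{|\langle T,Z\rangle|:T\in\mathcal K,\ \|T\|\le1\}.$$

For subspaces $\mathcal Y,\mathcal X$, let $\kappa(\mathcal Y,\mathcal X)$ be the maximum of $\nu(Z(y,x))$ over their unit balls.

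**Step 1: a relaxation.** Fix a finite set $\mathcal N$ of rational unit vectors that is an $\epsilon/2$-net of the sphere in $\mathbb R^a$. Write $P^\epsilon=P+\epsilon(\operatorname{tr}P)I$.

The program $\mathrm{SDP}(\mathcal Y,\mathcal X)$ maximizes $\sum W_{(f,u),(g,v)}\langle u,v\rangle$, where $u,v\in\mathcal N$. Its variables are states $Y,X$ supported on $\mathcal Y,\mathcal X$, vectors $p,q$, and the matrix $W$. The constraints are

$$\sum_up_{fu}uu^{\mathsf T}\preceq P_f(Y)^\epsilon,\qquad\sum_vq_{gv}vv^{\mathsf T}\preceq Q_g(X)^\epsilon,\qquad\begin{pmatrix}\operatorname{diag}p&W\\W^{\mathsf T}&\operatorname{diag}q\end{pmatrix}\succeq0,$$

together with $W_{(f,u),(g,v)}\ge0$ whenever $S_{fg}=0$.

Given unit vectors $y,x$ and an admissible $T$, take $Y=yy^{\mathsf T}$ and $X=xx^{\mathsf T}$. Place the mass $\|u_f(y)\|^2$ at the net point nearest the direction of $u_f(y)$, and do the same for $v_g(x)$. At these points put $W=\|u_f\|T_{fg}\|v_g\|$. This is feasible, and by (10) its value is at least $\langle T,Z\rangle-\epsilon$. Thus

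$$\kappa(\mathcal Y,\mathcal X)\le\mathrm{SDP}(\mathcal Y,\mathcal X)+\epsilon.\tag{11}$$

**Step 2: rounding.** Call a state *tame* if it has rank at most one or norm at most $\epsilon$. The following lemma is proved in Appendix C.

**Lemma 2.** *If $Y,X$ are tame, there are positive semidefinite decompositions $P_f(Y)=P_f'+P_f''$ and $Q_g(X)=Q_g'+Q_g''$ such that $P_f',Q_g'$ have rank at most $r$ and*

$$\operatorname{tr}\bar P(Y)\bar Q''+\operatorname{tr}\bar P''\bar Q(X)\le C\kappa^2/\log a.$$

We deduce that every feasible point with tame $Y,X$ has value at most

$$C\sqrt{a/\log a}\;\kappa.\tag{12}$$

For positive semidefinite families $P=(P_f)$ and $Q=(Q_g)$, define

$$\Lambda(P,Q)=\sup\sum E_{(f,i),(g,k)}\langle u_{fi},v_{gk}\rangle.$$

The supremum is over finite families with $\sum_iu_{fi}u_{fi}^{\mathsf T}\preceq P_f$ and $\sum_kv_{gk}v_{gk}^{\mathsf T}\preceq Q_g$, and over contractions $E$ that are nonnegative wherever $S_{fg}=0$. Factoring $W=(\operatorname{diag}p)^{1/2}E(\operatorname{diag}q)^{1/2}$ shows that a feasible point has value at most $\Lambda(P(Y)^\epsilon,Q(X)^\epsilon)$. We need three properties.

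(i) *$\Lambda$ is subadditive in each argument.* Indeed, $UU^{\mathsf T}\preceq P'+P''$ implies $U=(P')^{1/2}D'+(P'')^{1/2}D''$ for some contractions $D',D''$.

(ii) *$\Lambda(P,Q)\le(a\operatorname{tr}\bar P\bar Q)^{1/2}$.* The matrix of inner products has rank at most $a$ and squared Frobenius norm at most $\operatorname{tr}\bar P\bar Q$.

(iii) *If $P_f=\alpha_f\alpha_f^{\mathsf T}\preceq P_f(Y)$ and $Q_g=\beta_g\beta_g^{\mathsf T}\preceq Q_g(X)$, then $\Lambda(P,Q)\le8\pi\kappa$.*

To prove (iii), note that $u_{fi}=b_{fi}\alpha_f$ with $\sum_ib_{fi}^2\le1$, and similarly for $v_{gk}$. Split both families of coefficients into positive and negative parts. Compressing $E$ by these parts gives four contractions in $\mathcal K$. Thus $\Lambda(P,Q)\le4\nu(Z^0)$, where $Z^0_{fg}=\langle\alpha_f,\beta_g\rangle$. The same splitting gives $\nu(DZD')\le4\nu(Z)$ for diagonal contractions $D,D'$.

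Let $y=Y^{1/2}\gamma$ with $\gamma$ standard Gaussian, and write $u_f(y)=M_f\gamma$. Then $\alpha_f=M_fw_f$ for some $\|w_f\|\le1$. With $D_{ff}=\|w_f\|\operatorname{sign}\langle w_f,\gamma\rangle$ we have

$$\mathbb E\,D_{ff}u_f(y)=\sqrt{2/\pi}\,\alpha_f.$$

Construct $x$ and $D'$ independently in the same way. Then $Z^0=\frac\pi2\mathbb E\,DZ(y,x)D'$, so $\nu(Z^0)\le2\pi\kappa$. This proves (iii).

Now take $P=P(Y)$ and $Q=Q(X)$. By (i)–(iii), (10) and Lemma 2,

$$\begin{aligned}\Lambda(P^\epsilon,Q^\epsilon)&\le\Lambda(P',Q')+\Lambda(P^\epsilon-P',Q')+\Lambda(P^\epsilon,Q^\epsilon-Q')\\&\le8\pi r^2\kappa+2\sqrt{a\,(C\kappa^2/\log a+3\epsilon)}.\end{aligned}$$

Since $r^2\le a^{2/5}$ and $\epsilon\le\kappa^2/a^6$, this proves (12).

**Step 3: producing tame solutions.** We describe a procedure on a pair $(\mathcal Y,\mathcal X)$. Call a side *frozen* if its space is a line on entry.

Run $3/\epsilon$ rounds. In each round, solve the program on the current spaces. On each side that is not frozen, pass to the orthogonal complement of the eigenvectors of the optimal state whose eigenvalues exceed $\epsilon/3$.

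The spaces removed in different rounds are orthogonal. Hence the average of the solutions has states of norm at most $2\epsilon/3$ on unfrozen sides, and of rank at most one on frozen sides. This average is feasible and tame, so its value obeys (12). By (11), that value is at least $\kappa(\mathcal Y',\mathcal X')-\epsilon$, where $\mathcal Y',\mathcal X'$ are the final spaces.

The total removed space on each side has dimension at most $9/\epsilon^2$. Choose a $1/2$-net of its unit sphere. Since $\nu(Z(y,x))$ is a seminorm in each variable,

$$\kappa(\mathcal Y,\mathcal X)\le\kappa(\mathcal Y',\mathcal X')+2\max_y\kappa(\mathbb Ry,\mathcal X)+2\max_x\kappa(\mathcal Y,\mathbb Rx).\tag{13}$$

The maxima run over the nets, and an empty maximum is zero. Apply the procedure recursively to every pair in these maxima. Each call freezes another side, so the depth is at most two.

Start from the full spaces. Let $\mu$ be the largest averaged value encountered, plus $2\epsilon$. By (13), $\kappa(\mathcal Y,\mathcal X)$ is at most $\mu$, $3\mu$ or $13\mu$ when two, one or no sides are frozen. Output $13\mu$. By (12), it lies between $\kappa$ and $C\sqrt{a/\log a}\,\kappa$.

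The algorithm solves $2^{\mathrm{poly}(a)}$ programs, each of polynomial size for fixed $a$. They are bounded, and they are strictly feasible once indices whose $u_f$ or $v_g$ vanishes on the current space are deleted. The slack in $\mu$ and in the tameness threshold allows the solutions, eigenspaces and nets to be computed approximately. ∎

## IV. An Example

Let every $H_i$ be the all-ones matrix. All cyclic shifts of the filter equal $\sum_{k=0}^a\lambda^k$. On the unit disc, which contains the spectrum of every row-stochastic matrix, $L_0=L_1=a(a+1)/2$.

For $S=I$, (1) gives $\kappa_j=\sqrt{a+1}\,L_j$. This is a factor $N$ below the constant of [1].

For the directed star $S=\mathbf 1e_1^{\mathsf T}$, take $T=e_1\mathbf 1^{\mathsf T}/\sqrt N$. All terms of $\Psi(T)e_1$ and $\Psi(TS)e_1$ are nonnegative, and $S^rTS^qe_1=\sqrt N\,\mathbf 1$ for $r,q\ge1$. There are $(a-1)(a-2)/2$ such pairs with $r+q\le a-1$. Therefore

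$$\kappa_j\ge(1-4/a)\,N\sqrt{a+1}\,L_j.$$

So no bound that uses only $N,a,L_j$ and holds for all row-stochastic shifts can be appreciably smaller than the expression in [1].

## V. Discussion and Conclusions

Unless P = NP, the best accuracy of a tractable additive stability bound for Agg-GNNs has order $\sqrt{a/\log a}$. The number of aggregations determines this accuracy, and the number of nodes plays no role in it.

The lower bound is a worst-case, asymptotic statement, and we have not optimized $a_0$. Its graphs are directed and row-stochastic, with large spectral norm. It uses the requirement that the perturbed graph have nonnegative weights. It does not address the constant defined by arbitrary signed perturbations.

Two questions remain. For $\kappa_1$, Theorems 1 and 2 leave a gap of $\sqrt{\log a}$. We also do not know whether the ratio of Theorem 3 can be reached in time polynomial in $a$.

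## Appendix: Auxiliary Results

### A. Proof of Lemma 1

Let the $G_k$ have independent standard Gaussian entries. There are $K4^t=\ell^{O(1)}$ pairs $(k,\tau)$. Hence, with probability tending to one, $\sqrt\ell/2<\|G_kc_\tau\|<2\sqrt\ell$ for all of them. Define seminorms by

$$n_-(w)^2=\mathbb E_k\max_{k'<k,\,\tau}\langle u_{k'\tau},G_kw\rangle^2,\qquad n_0(w)^2=\mathbb E_k\max_\tau\langle u_{k\tau},G_k(w-\langle c_\tau,w\rangle c_\tau)\rangle^2,$$

and define $n_+$ like $n_-$ with $k'>k$. The left side in the lemma is at most

$$2\sqrt\ell\max_\tau|\langle c_\tau,w\rangle|+n_-(w)+n_+(w)+n_0(w).$$

Fix a unit vector $w$. Each inner product in these seminorms is a centered Gaussian of variance at most one. For $n_-$ this holds conditionally on the earlier matrices, and for $n_+$ conditionally on the later ones. For $n_0$ it follows from the independence of $G_kc_\tau$ and $G_k(w-\langle c_\tau,w\rangle c_\tau)$.

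A standard Gaussian $\gamma$ has $\mathbb Ee^{\gamma^2/4}=\sqrt2$. Bound the exponential of each maximum by a sum, and condition successively. For each of the three seminorms $n$ this gives

$$\mathbb E\exp(Kn(w)^2/4)\le(\sqrt2K4^t)^K.$$

Thus $n(w)^2>4\ln(20\sqrt2K4^t)$ has probability at most $20^{-K}$. A $1/2$-net of the sphere in $\mathbb R^K$ needs at most $5^K$ points. A union bound shows that, with positive probability, the norm bounds hold and all three seminorms are at most $C\sqrt{\log\ell}\,\|w\|$ everywhere. By continuity, after enlarging $C$, the matrices may be taken rational. ∎

### B. The undirected case of Theorem 2

Put $n=a+1$, which is even, and let $h=\max_i\|H_i\|$ and $q(z)=\sum_{k=0}^az^k$. We first show that $|q'(\omega\lambda)|\ge1/(3n)$ whenever $\omega^n=1$ and $\lambda\in[-1,1]$.

For real $\omega$ this follows from $q'\ge1$ on $[0,1]$ and

$$q'(z)=\frac{1-nz^{n-1}+az^n}{(1-z)^2}\ge\frac14\qquad(-1\le z\le0).$$

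For nonreal $\omega$,

$$\omega(1-\omega\lambda)q'(\omega\lambda)=\frac{1-\lambda^n}{\bar\omega-\lambda}-n\lambda^{n-1}.$$

The two terms on the right lie on lines through the origin whose angle has sine at least $2/n$. One of them has modulus at least $1/3$. Since $|1-\omega\lambda|\le2$, the claim follows.

A circulant $H_i$ of norm $h$ satisfies $\|H_iz\|\ge hn^{-1/2}|\sum_k\omega^kz_k|$ for some $n$-th root of unity $\omega$. Testing $T=I$ gives

$$\kappa_0\ge hn^{-1/2}\|e_i^{\mathsf T}q'(\omega S)\|\ge h/(3n^{3/2}).$$

Also $\sum_s\|A_s\|^2\le a^3h^2$. With $\eta=n^{-6}$, the first factor in (9) is therefore at most $11\kappa_0^2$.

Cover $[-1,1]$ by $O(\log n)$ intervals with centers $\lambda_0\in[-1,1]$ and half-lengths $\varrho\le\frac12\max(1-|\lambda_0|,1/n)$. On the complex disc of radius $2\varrho$ about $\lambda_0$, we have $|z^s|\le e$ for $s<a$. By Cauchy's estimates, $O(\log n)$ Taylor terms approximate $w_\lambda=(\lambda^s)_{s<a}$ within $\sqrt\eta$ on each interval. All $w_\lambda$ thus lie within $\sqrt\eta$ of one subspace of dimension $d=O(\log^2n)$.

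The matrix $\bar Q(X_0)$ is a nonnegative combination of the $w_\lambda w_\lambda^{\mathsf T}$ with total weight at most one. Its eigenvalues beyond the largest $d$ therefore sum to at most $\eta$. The trace in (9) is then at most $d+1$, and $\Gamma(R)\le C\kappa_0\log n$. ∎

### C. Proof of Lemma 2

By symmetry it suffices to decompose $Q_g(X)$. If $X$ has rank at most one, take $Q_g''=0$. Assume from now on that $\|X\|\le\epsilon$.

There is a vector $y$ with

$$\|y\|\le2,\qquad\|\bar P(yy^{\mathsf T})-\bar P(Y)\|\le2a\sqrt\epsilon.\tag{14}$$

This is immediate if $Y$ has rank at most one. Otherwise sample $y$ from the centered Gaussian with covariance $Y$. By (10), each entry of $\bar P(yy^{\mathsf T})$ is a quadratic form of norm at most one, so its variance is at most $2\epsilon$. Markov's inequality gives (14) with positive probability.

Fix this $y$, and let $U$ have rows $u_f(y)^{\mathsf T}$. Let $x=X^{1/2}\gamma$ with $\gamma$ standard Gaussian, and write $v_g(x)=M_g\gamma$. Column $g$ of $Z=Z(y,x)$ is $UM_g\gamma$. Let $\Pi_g$ be the orthogonal projection that removes the top $r$ right singular directions of $UM_g$, and set

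$$Q_g'=M_g(I-\Pi_g)M_g^{\mathsf T},\qquad Q_g''=M_g\Pi_gM_g^{\mathsf T}.$$

Let $Z''$ have columns $UM_g\Pi_g\gamma$. Put $s_{fg}=(\mathbb E(Z''_{fg})^2)^{1/2}$ and

$$b^2=\sum_{f,g}s_{fg}^2=\operatorname{tr}\bar P(yy^{\mathsf T})\bar Q''.$$

By (8), $\mathbb E\|Z\|_F^2\le8\kappa^2$. Consequently,

$$b^2\le8\kappa^2,\qquad\sum_g\|UM_g\Pi_g\|^2\le8\kappa^2/r.\tag{15}$$

Put $\theta=r^{-1/4}$, and define $\lambda$ by $\mathbb E(\gamma_1-\lambda)_+=\theta$. Gaussian tail estimates give $\lambda\ge c\sqrt{\log a}$. Consider the nonnegative perturbation

$$T_{fg}=(Z''_{fg}-\lambda s_{fg})_+.$$

Column $g$ of $Z-Z''$ is centered and independent of column $g$ of $Z''$. Hence

$$\mathbb E\langle T,Z\rangle=\mathbb E\langle T,Z''\rangle\ge\lambda\theta b^2.\tag{16}$$

We bound $\|T\|$ with the Gaussian Poincaré inequality, $\operatorname{Var}\phi(\gamma)\le\mathbb E\|\nabla\phi(\gamma)\|^2$. Column $g$ of $T$ has mean $\theta(s_{fg})_f$ and is $\|UM_g\Pi_g\|$-Lipschitz in $\gamma$. Applying the inequality to its inner product with a unit vector, and using (15), gives

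$$\|\mathbb E\,TT^{\mathsf T}\|\le\theta^2b^2+8\kappa^2/r.$$

For every $\gamma$, (8) gives $\|Z''\|_F^2\le\|Z\|_F^2\le8\kappa^2\epsilon\|\gamma\|^2$. The columns of $Z''$ lie in the range of $U$. Let $\tau_f$ be the diagonal entries of the projection onto this range, so that $\sum_f\tau_f\le a$. Then row $f$ of $Z''$, and hence of $T$, is $(8\kappa^2\epsilon\tau_f)^{1/2}$-Lipschitz. Apply the Poincaré inequality to each entry of $TT^{\mathsf T}$ and sum:

$$\mathbb E\|TT^{\mathsf T}-\mathbb E\,TT^{\mathsf T}\|_F^2\le32\kappa^2\epsilon a\,\mathbb E\|T\|_F^2\le256\,\epsilon a\kappa^4.$$

For large $a$ we have $16\sqrt{\epsilon a}\le1/r$. The last two displays therefore give

$$\mathbb E\|T\|^2\le\theta^2b^2+9\kappa^2/r\le\theta^2(b+3\theta\kappa)^2.$$

Since $T\ge0$, we have $\langle T,Z\rangle\le2\kappa\|T\|\|x\|$. Combining this with (16) and Cauchy–Schwarz yields

$$\lambda b^2\le2\kappa(b+3\theta\kappa).$$

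Thus $b\le\max(3\theta\kappa,\,4\kappa/\lambda)\le C\kappa/\sqrt{\log a}$. Finally, (10) and (14) give

$$\operatorname{tr}\bar P(Y)\bar Q''\le b^2+2a^{-3}\le C\kappa^2/\log a.\qquad∎$$
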